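# Spectrally approximating any graph with a smaller graph at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of its spectrum must a graph give up when it is coarsened from $N$ to $n$ vertices? We show that every connected weighted graph has a coarsening that preserves its first $K\le n/2$ Laplacian eigenvalues with relative error at most $12(N-n+K)/n$. This rate is optimal up to an absolute constant for all such $K$ and all $n<N$. When $K=o(n)$, the eigenvalues grow by a factor of at most $(1+o(1))N/n$. The construction is deterministic and assumes nothing about degrees, weights or eigenvalues. Earlier guarantees were either restricted to a single matching or conditional on the quality of the coarsening found. We also obtain restricted spectral similarity bounds that hold on a whole eigenspace at once, and a guarantee for spectral clustering at every reduction ratio.

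## 1 Introduction

Coarsening replaces connected groups of vertices by single vertices. It underlies multilevel partitioning [1] and many other methods that solve a small problem in place of a large one. For spectral methods, its usefulness depends on what happens to the smallest Laplacian eigenvalues and their eigenvectors.

Loukas and Vandergheynst [2] studied this question through the *restricted spectral similarity* (RSS) property. Their main theorem bounds the RSS constant of a given eigenvector after a random matching is contracted, and they derive from it estimates for eigenvalues, eigenspaces and clustering. The constants depend on the degrees, and the eigenvalues must be small relative to the degrees. Treating $K$ eigenvectors together costs a factor of order $K$, and a matching removes at most half of the vertices.

Loukas [3] extended the theory to subspaces and to several levels. The resulting bounds are conditional: they involve an approximation constant of the coarsening, and that paper leaves open how much reduction is possible for a given error. Later work introduced other spectral distances [4] and optimized the downsampling map of a fixed coarsening [5]. Estimates from aggregation multigrid depend on the shape of the groups [6]. Much smaller graphs are available if edges may also be deleted and reweighted. Li and Schild [7] preserve the Laplacian pseudoinverse on a $K$-dimensional subspace using a reweighted minor with $O(K\log K/\epsilon^2)$ edges; see also [8]. Those results do not bound the spectrum of the coarsened Laplacian of [2], whose weights are determined by the partition.

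This paper determines the worst-case trade-off between size and error for that Laplacian. Our main result (Theorem 4.1) gives, for every connected graph and all $2\le K<n<N$, a coarsening with

$$
\lambda_k\le\tilde\lambda_k\le\frac{\lambda_k}{\cos^2\!\big(\arcsin\sqrt{1-n/N}+\arcsin\sqrt{K/N}\big)}\qquad\text{for all }k\le K .
$$

Theorem 4.3 gives a matching lower bound for $K\le n/2$. To our knowledge, no bound of this kind depending only on $N$, $n$ and $K$ was previously known. Within the matching model of [2], we also replace the product of $K$ and the number of contractions by their sum (Theorem 3.4).

The main step is to express the choice of a coarsening as the choice of a positive definite principal submatrix of an indefinite matrix indexed by the edges. Positive definiteness forces the chosen edges to form a forest, and it also forces that forest to disturb the low frequencies only slightly. The selection tool is due to Ravichandran [9], building on the barrier method of Batson, Spielman and Srivastava [10]. The trigonometric constant above is familiar from restricted invertibility [9, 11].

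**Paper organization.** Section 2 fixes the model. Section 3 gives the algorithm and its similarity guarantees. Section 4 contains the upper and lower bounds on the spectrum, and Section 5 treats clustering. Section 6 discusses limitations. All proofs are in the appendix.

## 2 Coarsening by contraction

Let $G=(\mathcal V,\mathcal E,W)$ be connected, with $N$ vertices, $M$ edges, weights $w_{ij}>0$ and weighted degrees $d_i$. Its Laplacian is $L=B^\top B$, where $B$ is the $M\times N$ matrix with $(Bx)(e_{ij})=\sqrt{w_{ij}}\,(x(i)-x(j))$. The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, with orthonormal eigenvectors $x_1,\dots,x_N$. We write $\|x\|_L^2=x^\top Lx$ and $U_K=\operatorname{span}(x_2,\dots,x_K)$. Throughout,

$$
2\le K<n<N,\qquad t=N-n,\qquad r=t/N,\qquad \kappa=K/N .
$$

### 2.1 What does a coarsening do to the Laplacian?

A *coarsening* is a partition of $\mathcal V$ into $n$ sets, each inducing a connected subgraph. Equivalently, it is the contraction of a forest with $t$ edges. Any sequence of edge contraction levels produces such a partition.

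Let the rows of $C\in\mathbb R^{n\times N}$ be the indicator vectors of the sets, scaled to unit length. Following [2], put

$$
L_c=CLC^\top,\qquad \Pi=C^\top C,\qquad \Pi^\perp=I-\Pi,\qquad \tilde L=\Pi L\Pi .
$$

The projection $\Pi$ averages a vector over each set. Denote the eigenvalues of $L_c$ by $0=\tilde\lambda_1<\tilde\lambda_2\le\dots\le\tilde\lambda_n$ and its orthonormal eigenvectors by $\tilde x_k$. The $\tilde\lambda_k$ are the eigenvalues of the quadratic form of $L$ restricted to $\operatorname{im}\Pi$, so $\tilde\lambda_k\ge\lambda_k$ by the Courant–Fischer theorem.

**A toy example.** Cut an unweighted path into $n$ equal intervals. Then $L_c$ is $n/N$ times the Laplacian of the path on $n$ vertices, and $\tilde\lambda_k\approx(N/n)\lambda_k$ for $k\ll n$. We will see that, asymptotically, every graph can be coarsened at least this well.

### 2.2 Restricted similarity and the energy angle

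**Definition 1 (RSS [2]).** A coarsening has RSS constants $\epsilon_1,\dots,\epsilon_K$ if $|x_k^\top\tilde Lx_k-\lambda_k|\le\epsilon_k\lambda_k$ for all $k\le K$.

This compares each eigenvector with its average. To bound eigenvalues, one may instead use the best piecewise constant approximation. This freedom in downsampling is also exploited in [5].

**Definition 2 (Energy angle).** The energy angle $\theta_K\in[0,\pi/2]$ of a coarsening is given by

$$
\sin\theta_K=\max_{0\ne x\in U_K}\ \min_{z\in\operatorname{im}\Pi}\frac{\|x-z\|_L}{\|x\|_L}.
$$

## 3 A deterministic edge contraction algorithm

The algorithm takes a positive *budget* $s_k$ for each nonzero frequency, with $\sum_{k=2}^Ns_k<n$. Frequencies with budget above one are protected at the expense of the others. For $F\subseteq\mathcal E$, let $T_F$ denote the principal submatrix of $T$ indexed by $F$.

> **Algorithm 1: Deterministic Edge Contraction (DEC)**
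>
> 1. Set $Z\gets\sum_{k=2}^N(s_k^{-1}-1)\lambda_k^{-1}x_kx_k^\top$ and $T\gets BZB^\top$.
> 2. Set $\varphi\gets\operatorname{tr}(I+T)^{-1}$, $F\gets\mathcal E$ and $\xi\gets1$.
> 3. While $|F|>N-n$:
>    - set $\xi\gets\xi-1/\varphi$ and $R\gets(T_F+\xi I)^{-1}$;
>    - remove from $F$ an edge $e$ maximizing $(R^2)_{ee}/R_{ee}$.
> 4. Contract the edges of $F$.

Given the eigendecomposition of $L$, a direct implementation takes $O(M^4)$ arithmetic operations.

### 3.1 Analysis of DEC

**Theorem 3.1.** *For any positive budgets with $\sum_{k=2}^N s_k<n$, DEC is well defined and returns a coarsening with exactly $n$ vertices such that*

$$
\sum_{k=2}^N\Big(\frac1{s_k}-1\Big)\frac{(x_k^\top y)^2}{\lambda_k}\ge0\qquad\text{for all }y\in\ker\Pi. \tag{1}
$$

Using one budget for $k\le K$ and another for $k>K$ gives a bound that does not depend on the graph.

**Theorem 3.2.** *With suitable budgets, DEC returns a coarsening with*

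$$
\theta_K\le\arcsin\sqrt r+\arcsin\sqrt\kappa<\pi/2 .
$$

Budgets that decay with $\lambda_k$ control the averaging error, and hence the RSS constants. Let $d_{\rm avg}$ be the average degree and set

$$
\bar\lambda=\frac{\operatorname{tr}L^2}{\operatorname{tr}L}=\frac{\sum_id_i^2+2\sum_{e_{ij}\in\mathcal E}w_{ij}^2}{\sum_id_i}.
$$

**Theorem 3.3.** *Suppose that $\eta>0$ and $0<c<1$ satisfy*

$$
\sum_{k=2}^N\frac{\eta}{\eta+\lambda_k}+\frac{(K-1)c}{1-c}<n, \tag{2}
$$

*and let $\sigma=1/(c\eta)$. With suitable budgets, DEC returns a coarsening such that, for all $x\in U_K$ and $k\le K$,*

$$
\|\Pi^\perp x\|_2^2\le\sigma\|x\|_L^2,\qquad \|\Pi^\perp x\|_L^2\le\sigma\lambda_N\|x\|_L^2,
$$

$$
(1-2\sigma\lambda_k)\lambda_k\le x_k^\top\tilde Lx_k\le(1+\sigma\lambda_N)\lambda_k .
$$

*In particular, whenever the denominator is positive, one may take*

$$
\sigma=\frac{(\sqrt r+\sqrt\kappa)^2}{d_{\rm avg}-(r+\sqrt{r\kappa})\bar\lambda}. \tag{3}
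$$

Condition (2) can be met at every reduction ratio. The second inequality of the theorem bounds the restricted spectral approximation constant of [3] by $\sqrt{\sigma\lambda_N}$, a quantity known before any coarsening is chosen.

### 3.2 Contracting a matching

For a direct comparison with [2], we now require the contracted edges to form a matching. Let

$$
h=\sum_{e_{ij}\in\mathcal E}\frac{w_{ij}}{d_i+d_j},
$$

which equals $N/4$ for a regular graph.

**Theorem 3.4.** *If $t<h/2$, a deterministic greedy procedure finds a matching with $t$ edges whose contraction satisfies*

$$
\|\Pi^\perp x\|_L^2\le\epsilon\|x\|_L^2\quad\text{for all }x\in U_K,\qquad\text{where }\ \epsilon=\frac{(\sqrt t+\sqrt{K-1})^2}{2(h-2t)} .
$$

*Moreover, $x_k^\top\tilde Lx_k\le(1+\epsilon)\lambda_k$ for all $k\le K$. If also $\lambda_k\le\min_{e_{ij}}(d_i+d_j)/2$, then $x_k^\top\tilde Lx_k\ge(1-\epsilon)\lambda_k$.*

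The failure probability in [2, Theorem 3.1] is an upper estimate of

$$
\frac1{4\epsilon_k}\max_{e_{ij}}\ P(e_{ij}\text{ is contracted})\,\frac{d_i+d_j+2w_{ij}-4\lambda_k}{w_{ij}} .
$$

Suppose that $t$ edges are contracted on average and that $\lambda_K\le\min_{e_{ij}}(d_i+d_j)/8$. This expression is then at least $t/(8h\epsilon_k)$, whichever sampling potential is used. A union bound therefore cannot certify a common RSS constant below $(K-1)t/(8h)$. For $t\le h/4$, Theorem 3.4 gives $2(t+K-1)/h$.

### 3.3 Regular graphs

**Corollary 3.1.** *Let $G$ be unweighted and $d$-regular. In Theorem 3.3 one can achieve*

$$
\sigma\lambda_N\le\frac{2(\sqrt r+\sqrt\kappa)^2}{1-(1+1/d)(r+\sqrt{r\kappa})}
$$

*whenever the denominator is positive. For every $n\ge2K$, one can achieve $\sigma\lambda_N\le400\pi^2(N/n)^2$.*

For small $r$, the RSS constant $O(r)$ obtained in [2] for one eigenvector thus holds for the first $rN$ eigenvectors simultaneously.

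## 4 The spectrum after coarsening

### 4.1 From the energy angle to spectrum preservation

Let $X_k=(x_1,\dots,x_k)$ and $\tilde X_k=(\tilde x_1,\dots,\tilde x_k)$. As in [2], we measure the misalignment of the principal eigenspaces by

$$
\vartheta_k=\|\sin\Theta(X_k,C^\top\tilde X_k)\|_F^2=k-\|X_k^\top C^\top\tilde X_k\|_F^2 .
$$

The following is our main result.

**Theorem 4.1.** *For every connected weighted graph and all $2\le K<n<N$, the coarsening of Theorem 3.2 satisfies*

$$
\lambda_k\le\tilde\lambda_k\le(1+\epsilon_*)\lambda_k\qquad\text{and}\qquad(\lambda_{k+1}-\lambda_k)\,\vartheta_k\le\epsilon_*\sum_{i\le k}\lambda_i
$$

*for all $k\le K$, where*

$$
\epsilon_*=\tan^2\!\big(\arcsin\sqrt r+\arcsin\sqrt\kappa\big)=\left(\frac{\sqrt{n(N-n)}+\sqrt{K(N-K)}}{n-K}\right)^{2}.
$$

*If $K\le n/2$, then $\epsilon_*\le12(N-n+K)/n$. If $K=o(n)$, then $1+\epsilon_*=(1+o(1))N/n$.*

For comparison, [3, Theorem 3.3] assumes that $\|\Pi^\perp x\|_L\le\epsilon\|x\|_L$ on $U_k$ with $\epsilon^2<\lambda_2/\lambda_k$. In the present normalization, it concludes that $\tilde\lambda_k/\lambda_k\le(1+\epsilon)^2/(1-\epsilon^2\lambda_k/\lambda_2)$. Theorem 4.1 has no such hypothesis and no dependence on $\lambda_k/\lambda_2$.

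**Eigenspaces.** If only the sum of the eigenvalues or the single eigenspace $X_K$ matters, a different greedy rule gives a smaller constant. It adapts to contractions the column removal argument of de Hoog and Mattheij [12] and of Avron and Boutsidis [13].

**Theorem 4.2.** *For every connected weighted graph, a deterministic greedy procedure finds a coarsening with $n$ vertices such that*

$$
\sum_{k\le K}\tilde\lambda_k\le\frac{N-K+1}{n-K+1}\sum_{k\le K}\lambda_k\qquad\text{and}\qquad(\lambda_{K+1}-\lambda_K)\,\vartheta_K\le\frac{N-n}{n-K+1}\sum_{k\le K}\lambda_k .
$$

### 4.2 The rate is optimal

Define the worst-case error

$$
E(N,n,K)=\sup_G\ \min_{\text{coarsenings}}\ \max_{2\le k\le K}\frac{\tilde\lambda_k-\lambda_k}{\lambda_k},
$$

where $G$ ranges over connected weighted graphs on $N$ vertices and the coarsenings have $n$ vertices.

**Theorem 4.3.** *For all $2\le K\le n/2$ and $n<N$,*

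$$
\frac1{225}\cdot\frac{N-n+K}{n}\ \le\ E(N,n,K)\ \le\ 12\cdot\frac{N-n+K}{n}.
$$

Both terms are needed. A path forces an error of order $N/n$ under strong reduction. On a graph made of $K$ linked stars, even one contraction forces an error of order $K/N$.

## 5 Consequences for spectral clustering

For $\Psi\in\mathbb R^{N\times K}$ and a partition $S=\{S_1,\dots,S_K\}$ of $\mathcal V$ into nonempty sets, the $k$-means cost is

$$
\mathcal F(\Psi,S)=\sum_{k=1}^K\sum_{v_i,v_j\in S_k}\frac{\|\Psi(i,:)-\Psi(j,:)\|_2^2}{2|S_k|}.
$$

Let $S^*$ minimize it for the true embedding $\Psi=X_K$. Let $\tilde S^*$ minimize it for the lifted embedding $\tilde\Psi=C^\top\tilde X_K$.

**Corollary 5.1.** *If $\lambda_{K+1}>\lambda_K$, the coarsening of Theorem 4.2 satisfies*

$$
\Big[\mathcal F(\Psi,\tilde S^*)^{1/2}-\mathcal F(\Psi,S^*)^{1/2}\Big]^2\le\frac{4(N-n)}{n-K+1}\cdot\frac{\sum_{k\le K}\lambda_k}{\lambda_{K+1}-\lambda_K}.
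$$

The corresponding bound in [2, Corollary 5.1] has prefactor $8\epsilon r$ and a degree-dependent failure probability proportional to $1/\epsilon$. It requires bounded degrees, small $\lambda_K$, large $N$ and a single matching. Corollary 5.1 needs none of these conditions, and its prefactor is about $4r/(1-r)$ when $K\ll n$.

## 6 Discussion

For $K\le n/2$, the worst-case spectral cost of coarsening is $\Theta((N-n+K)/n)$. Irregular degrees and widely varying weights do not increase this cost if the contractions are chosen well.

The main limitation is computational. Our procedures use eigenvectors of $L$, so they establish what coarsening can achieve but do not speed up an eigenvector computation. We do not prove better concentration for the randomized algorithm of [2], and our different theorems generally use different coarsenings. It remains open whether the optimal rate can be reached in nearly linear time, what the rate is for $K$ close to $n$, and whether $(N/n)^2$ in Corollary 3.1 can be lowered to $N/n$.

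## A Appendix

### A.1 Proof of Theorem 3.1

The next lemma is a form of [9, Proposition 3.4 and Remark 3.5]. We include a proof.

**Lemma A.1.** *Let $T$ be a symmetric $M\times M$ matrix with $I+T\succ0$, and let $1\le t\le M$. If $\varphi=\operatorname{tr}(I+T)^{-1}<M-t+1$, then the loop of Algorithm 1, run until $|F|=t$, ends with $T_F\succ0$.*

*Proof.* We show that the loop preserves the conditions

$$
T_F+\xi I\succ0\qquad\text{and}\qquad\operatorname{tr}(T_F+\xi I)^{-1}\le\varphi ,
$$

which hold initially. Let $\rho_i>0$ be the eigenvalues of $(T_F+\xi I)^{-1}$ at the start of an iteration. Since $|F|\ge2$, each $\rho_i<\varphi$. Hence $R=(T_F+(\xi-1/\varphi)I)^{-1}$ is positive definite, with eigenvalues $\rho_i'=\rho_i/(1-\rho_i/\varphi)$. Using $\rho_i'/\rho_i=1+\rho_i'/\varphi$, we get

$$
\sum_i\rho_i'^2\sum_j\rho_j-\sum_i\rho_i\rho_i'\sum_j\rho_j'=\frac1{2\varphi}\sum_{i,j}\rho_i\rho_j(\rho_i'-\rho_j')^2\ge0 .
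$$

Therefore

$$
\operatorname{tr}R-\sum_i\rho_i=\frac{\sum_i\rho_i\rho_i'}{\varphi}\le\frac{\sum_i\rho_i\rho_i'}{\sum_i\rho_i}\le\frac{\operatorname{tr}R^2}{\operatorname{tr}R}\le\max_e\frac{(R^2)_{ee}}{R_{ee}} .
$$

Deleting row and column $e$ from $R^{-1}$ leaves a positive definite matrix. By the block inversion formula, its inverse has trace $\operatorname{tr}R-(R^2)_{ee}/R_{ee}$. For the maximizing $e$, this is at most $\sum_i\rho_i\le\varphi$, as required.

At termination, $\xi=1-(M-t)/\varphi$ and $\lambda_{\min}(T_F)+\xi\ge1/\varphi$. Thus $\lambda_{\min}(T_F)\ge(M-t+1)/\varphi-1>0$. ∎

The vectors $u_k=Bx_k/\sqrt{\lambda_k}$, $2\le k\le N$, are orthonormal in $\mathbb R^M$, and $T=\sum_k(s_k^{-1}-1)u_ku_k^\top$. Hence $I+T\succ0$ and

$$
\varphi=\sum_{k=2}^Ns_k+M-(N-1)<M-t+1 .
$$

By the lemma, $T_F=B_FZB_F^\top\succ0$, where $B_F$ consists of the rows of $B$ indexed by $F$. These rows are therefore linearly independent. So $F$ is a forest with $t$ edges, and $(\mathcal V,F)$ has $n$ components.

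Since $\operatorname{im}\Pi=\ker B_F$, every $y\in\ker\Pi$ has the form $B_F^\top f$. Then $y^\top Zy=f^\top T_Ff\ge0$, which is (1). ∎

### A.2 Proof of Theorem 3.2

For $y\perp\mathbf1$, write $y^\top L^+y=\operatorname{lo}(y)+\operatorname{hi}(y)$, where

$$
\operatorname{lo}(y)=\sum_{k=2}^K\frac{(x_k^\top y)^2}{\lambda_k},\qquad\operatorname{hi}(y)=\sum_{k>K}\frac{(x_k^\top y)^2}{\lambda_k}.
$$

By Cauchy–Schwarz,

$$
(x^\top y)^2\le\|x\|_L^2\operatorname{lo}(y)\qquad\text{for }x\in U_K. \tag{4}
$$

Let $a=\arcsin\sqrt r$, $b=\arcsin\sqrt\kappa$ and $\theta=a+b$. Since $r+\kappa<1$, we have $\theta<\pi/2$. Take $s_k=\alpha$ for $k\le K$ and $s_k=\beta$ for $k>K$, where

$$
\alpha=\frac{\sin\theta\cos a}{\sin b},\qquad\beta=\frac{\cos\theta\cos a}{\cos b}.
$$

These budgets are admissible, because

$$
\sum_{k=2}^N s_k<K\alpha+(N-K)\beta=N\cos a\,(\sin\theta\sin b+\cos\theta\cos b)=N\cos^2a=n .
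$$

Substituting $b=\theta-a$ gives $1-1/\alpha=\tan a/\tan\theta$ and $1/\beta-1=\tan a\tan\theta$. Thus (1) says that $\operatorname{lo}(y)\le\tan^2\theta\,\operatorname{hi}(y)$, or equivalently

$$
\operatorname{lo}(y)\le\sin^2\theta\ y^\top L^+y\qquad\text{for }y\in\ker\Pi .
$$

Given $x\in U_K$, let $z\in\operatorname{im}\Pi$ minimize $\|x-z\|_L$. The normal equations give $y=L(x-z)\in\ker\Pi$, and so $\|x-z\|_L^2=y^\top L^+y=x^\top y$. By (4),

$$
\|x-z\|_L^4\le\sin^2\theta\,\|x\|_L^2\,\|x-z\|_L^2 .
$$

Hence $\theta_K\le\theta$. ∎

### A.3 Proof of Theorem 3.3

Take $s_k=(1+\lambda_k/\eta-c)^{-1}$ for $k\le K$ and $s_k=(1+\lambda_k/\eta)^{-1}$ for $k>K$. For $u\ge1$ we have $(u-c)^{-1}-u^{-1}\le c/(1-c)$, so (2) implies $\sum_ks_k<n$. Inequality (1) becomes $c\operatorname{lo}(y)\le\|y\|_2^2/\eta$.

For $x\in U_K$ and $y=\Pi^\perp x$, inequality (4) now gives

$$
\|y\|_2^4=(x^\top y)^2\le\sigma\|x\|_L^2\|y\|_2^2 .
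$$

This proves the first claim. The second follows from $\|y\|_L^2\le\lambda_N\|y\|_2^2$. The RSS bounds follow from the expansion

$$
x_k^\top\tilde Lx_k=\lambda_k-2\lambda_k\|\Pi^\perp x_k\|_2^2+\|\Pi^\perp x_k\|_L^2 , \tag{5}
$$

which is also used in [2].

To obtain (3), choose

$$
c=\frac{\sqrt t}{\sqrt t+\sqrt K},\qquad\eta=\frac{\operatorname{tr}L}{t+\sqrt{tK}}-\bar\lambda .
$$

Here $\eta>0$ exactly when the denominator in (3) is positive, and $1/(c\eta)$ equals (3). By Cauchy–Schwarz,

$$
\sum_{k=2}^N\frac{\lambda_k}{\eta+\lambda_k}\ge\frac{(\operatorname{tr}L)^2}{\eta\operatorname{tr}L+\operatorname{tr}L^2}=t+\sqrt{tK}.
$$

The left side of (2) is therefore at most $N-1-t-\sqrt{tK}+(K-1)\sqrt{t/K}<n$. ∎

### A.4 Proof of Theorem 3.4

We apply the upper barrier argument of [10] to the edges that can still be added to the matching. Let $q=K-1$, and let $Y$ have columns $x_k/\sqrt{\lambda_k}$ for $2\le k\le K$. For $e=e_{ij}$, set

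$$
p_e=\frac{w_{ij}}{d_i+d_j},\qquad v_e=\sqrt{d_i+d_j}\,\big(Y(i,:)-Y(j,:)\big)^\top .
$$

Then $\sum_ep_ev_ev_e^\top=I_q$ and $\sum_ep_e=h$. The edges at any one vertex have total $p$-weight at most $1$. While fewer than $t$ edges have been chosen, the edges disjoint from them thus have total $p$-weight at least $h'=h-2t$.

Put

$$
\varphi=\frac{h'\sqrt q}{\sqrt t+\sqrt q},\qquad\frac1\delta=\frac{h'\sqrt t}{\sqrt t+\sqrt q}.
$$

Start with $F=\emptyset$ and $u=q/\varphi$. For $A=\sum_{e\in F}v_ev_e^\top$, we maintain $A\prec uI$ and $\operatorname{tr}(uI-A)^{-1}\le\varphi$.

Let $R=((u+\delta)I-A)^{-1}$ and $\Delta=\operatorname{tr}(uI-A)^{-1}-\operatorname{tr}R$. Comparing eigenvalues shows that $\Delta\ge\delta\operatorname{tr}R^2>0$. Consequently,

$$
\sum_ep_e\Big(\frac{v_e^\top R^2v_e}{\Delta}+v_e^\top Rv_e\Big)=\frac{\operatorname{tr}R^2}{\Delta}+\operatorname{tr}R<\frac1\delta+\varphi=h'.
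$$

For some edge $e$ disjoint from those of $F$, the term in parentheses is therefore less than $1$. For this edge, $v_e^\top Rv_e<1$, so $A+v_ev_e^\top\prec(u+\delta)I$. By the Sherman–Morrison formula,

$$
\operatorname{tr}\big((u+\delta)I-A-v_ev_e^\top\big)^{-1}=\operatorname{tr}R+\frac{v_e^\top R^2v_e}{1-v_e^\top Rv_e}\le\operatorname{tr}R+\Delta\le\varphi .
$$

Add $e$ to $F$ and increase $u$ by $\delta$.

After $t$ steps, $u=q/\varphi+t\delta=2\epsilon$. Hence

$$
\frac12\sum_{e_{ij}\in F}(d_i+d_j)(x(i)-x(j))^2\le\epsilon\|x\|_L^2\qquad\text{for }x\in U_K. \tag{6}
$$

The vector $y=\Pi^\perp x$ equals $\pm(x(i)-x(j))/2$ at the ends of each $e_{ij}\in F$ and vanishes elsewhere. The left side of (6) thus equals $2\sum_id_iy(i)^2$. This is at least $\|y\|_L^2$. It is also at least $2\lambda_k\|y\|_2^2$ when $\lambda_k\le\min_{e_{ij}}(d_i+d_j)/2$. Together with (5), these inequalities prove all the claims. ∎

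### A.5 Proof of Corollary 3.1

The first bound follows from (3), since $d_{\rm avg}=d$, $\bar\lambda=d+1$ and $\lambda_N\le2d$.

For the second, we use a result of Lyons and Oveis Gharan [14, Theorem 1.3]: in a connected unweighted $d$-regular graph, the $k$-th smallest eigenvalue of $L/(2d)$ is at least $(k-1)^2/(200N^2)$. With $\eta=dn^2/(100\pi^2N^2)$, this gives

$$
\sum_{k=2}^N\frac\eta{\eta+\lambda_k}\le\int_0^\infty\frac{\mathrm du}{1+(\pi u/n)^2}=\frac n2 .
$$

So (2) holds with $c=1/2$, and $\sigma\lambda_N\le4d/\eta=400\pi^2(N/n)^2$. ∎

### A.6 Proof of Theorem 4.1

We use two standard Rayleigh–Ritz estimates; for the first, see for example [15].

**Lemma A.2.** *For every coarsening and every $k\le K$:*

1. $\tilde\lambda_k\le\lambda_k/\cos^2\theta_K$, *provided that* $\theta_K<\pi/2$;
2. $(\lambda_{k+1}-\lambda_k)\,\vartheta_k\le\sum_{i\le k}(\tilde\lambda_i-\lambda_i)$.

*Proof.* (1) The case $k=1$ is trivial. Let $P$ be the $L$-orthogonal projection of $\mathbf1^\perp$ onto $\mathcal H=\operatorname{im}\Pi\cap\mathbf1^\perp$. For nonzero $x\in U_k$ and $z=Px$, we have $\|z\|_L\ge\cos\theta_K\|x\|_L>0$. Moreover,

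$$
\|z\|_L^2=(Lx)^\top z\le\sqrt{\lambda_k}\,\|x\|_L\|z\|_2\le\frac{\sqrt{\lambda_k}}{\cos\theta_K}\|z\|_L\|z\|_2 .
$$

Thus $PU_k$ is a $(k-1)$-dimensional subspace of $\mathcal H$ on which the Rayleigh quotient is at most $\lambda_k/\cos^2\theta_K$. The form of $L$ on $\mathcal H$ has eigenvalues $\tilde\lambda_2,\dots,\tilde\lambda_n$, so the claim follows from the Courant–Fischer theorem.

(2) The numbers $\omega_j=\|\tilde X_k^\top Cx_j\|_2^2$ lie in $[0,1]$ and sum to $k$. They satisfy $\vartheta_k=\sum_{j\le k}(1-\omega_j)=\sum_{j>k}\omega_j$ and $\sum_{i\le k}\tilde\lambda_i=\sum_j\lambda_j\omega_j$. Hence

$$
\sum_{i\le k}(\tilde\lambda_i-\lambda_i)=\sum_{j>k}\lambda_j\omega_j-\sum_{j\le k}\lambda_j(1-\omega_j)\ge(\lambda_{k+1}-\lambda_k)\,\vartheta_k .\qquad∎
$$

With $a$ and $b$ as in A.2, Theorem 3.2 and the lemma give both inequalities of Theorem 4.1 with $\epsilon_*=\tan^2(a+b)$. The closed form follows from

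$$
\tan(a+b)=\frac{\sin a\cos a+\sin b\cos b}{\cos^2a-\sin^2b}.
$$

If $K\le n/2$, then

$$
\epsilon_*\le\frac{8(nt+KN)}{n^2}=\frac{8(nt+Kt+Kn)}{n^2}\le\frac{12(t+K)}n .
$$

Finally, $\cos(a+b)=\sqrt{n/N}\,\big(\sqrt{1-\kappa}-\sqrt{rK/n}\big)$, which gives the claim for $K=o(n)$. ∎

### A.7 Proof of Theorem 4.2

Let $q=K-1$ and $X=(x_2,\dots,x_K)$. We contract one edge at a time. Suppose that the current partition has $m+1$ sets. Let the columns of $Y\in\mathbb R^{N\times m}$ be an $L$-orthonormal basis of $\operatorname{im}\Pi\cap\mathbf1^\perp$, and put $V=Y^\top X$ and $A=V^\top V$. Initially $YY^\top=L^+$, so $A\succ0$ and $\operatorname{tr}A^{-1}=\sum_{k\le K}\lambda_k$.

Assume that $A\succ0$ and $m\ge n$. Let $g_e^\top$ be the rows of $BY$, so that $\sum_eg_eg_e^\top=I_m$. An edge with $g_e\ne0$ joins two different sets. Contracting it replaces $YY^\top$ by $Y(I-g_eg_e^\top/\|g_e\|^2)Y^\top$. It therefore replaces $A$ by $A-v_ev_e^\top$, where $v_e=V^\top g_e/\|g_e\|$. Summing over these edges gives

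$$
\sum_e\|g_e\|^2\,v_e^\top A^{-2}v_e=\operatorname{tr}A^{-1},\qquad\sum_e\|g_e\|^2\,(1-v_e^\top A^{-1}v_e)=m-q>0 .
$$

All summands are nonnegative, since $VA^{-1}V^\top$ is an orthogonal projection. Some edge thus satisfies $v_e^\top A^{-1}v_e<1$ and

$$
\frac{v_e^\top A^{-2}v_e}{1-v_e^\top A^{-1}v_e}\le\frac{\operatorname{tr}A^{-1}}{m-q}.
$$

Contract this edge. Then $A$ stays positive definite, and by Sherman–Morrison $\operatorname{tr}A^{-1}$ grows by a factor of at most $(m-q+1)/(m-q)$. The product of these factors over $m=N-1,\dots,n$ is $(N-K+1)/(n-K+1)$.

For the final partition, $Y^\top Y$ has eigenvalues $1/\tilde\lambda_2,\dots,1/\tilde\lambda_n$, and $VV^\top\preceq Y^\top Y$. The $j$-th largest eigenvalue of $A$ is therefore at most $1/\tilde\lambda_{j+1}$. Hence $\sum_{k\le K}\tilde\lambda_k\le\operatorname{tr}A^{-1}$, which proves the first inequality. The second follows from Lemma A.2(2). ∎

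### A.8 Proof of Theorem 4.3

The upper bound is part of Theorem 4.1. For the lower bound we distinguish two cases.

**Case $N\ge5n$.** Take the unweighted path, for which $\lambda_2=4\sin^2(\pi/2N)\le\pi^2/N^2$. Let $z\in\operatorname{im}\Pi\cap\mathbf1^\perp$ and $D=\max_iz(i)-\min_iz(i)$. Since $z$ has at most $n-1$ jumps, $\|z\|_L^2\ge D^2/(n-1)$. Since it has mean zero, $\|z\|_2^2\le ND^2/4$. Thus $\tilde\lambda_2\ge4/(Nn)$, and

$$
\frac{\tilde\lambda_2}{\lambda_2}-1\ge\frac{4N}{\pi^2n}-1\ge\frac N{5n}\ge\frac{t+K}{5n}.
$$

**Case $N<5n$.** It suffices to construct a graph for which every coarsening has $\tilde\lambda_K/\lambda_K\ge1+(t+K)/(45N)$.

Split the vertices into $K$ stars with unit weights and sizes $\lfloor N/K\rfloor$ or $\lceil N/K\rceil$. Let star $a$ have $\ell_a\ge1$ leaves, and put $\mu_a=\ell_a+1/2$ and $\mu_{\rm tot}=\sum_a\mu_a$. Since $N\ge2K$, we have $\mu_a\le5N/(4K)$ and $\mu_a\le2\mu_b$ for all $a,b$. Join the centers of stars $a\ne b$ by an edge of weight $\mu_a\mu_b/\mu_{\rm tot}$.

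In a coarsening, every leaf is either a singleton or in the same set as its center. Let $t_a$ count the leaves of star $a$ of the second kind. For $0<\lambda<1$, consider the form $z^\top Lz-\lambda\|z\|_2^2$ on $\operatorname{im}\Pi$, and let $u_a$ be the value of $z$ at center $a$. A singleton leaf with value $f$ contributes

$$
(f-u_a)^2-\lambda f^2=(1-\lambda)\Big(f-\frac{u_a}{1-\lambda}\Big)^2-\frac{\lambda}{1-\lambda}u_a^2 .
$$

By Sylvester's law of inertia, the number of $\tilde\lambda_k$ below $\lambda$ equals the negative index of the following form in the center values:

$$
Q(u)=\sum_a(\mu_a-\gamma_a)u_a^2-\frac{(\sum_a\mu_au_a)^2}{\mu_{\rm tot}},\qquad\gamma_a=\lambda+\frac{\ell_a\lambda-t_a\lambda^2}{1-\lambda}.
$$

First apply this calculation to the original graph with $\lambda=1/2$. Then $\gamma_a=\mu_a$, so $Q\le0$. The Rayleigh quotient is thus at most $1/2$ on the $K$-dimensional space where each leaf takes twice the value of its center. Hence $\lambda_K\le1/2$.

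If the coarsening merges two centers, then $u$ ranges over a space of dimension at most $K-1$. So $\tilde\lambda_K\ge\lambda$ for every $\lambda<1$, and $\tilde\lambda_K/\lambda_K\ge2$, which suffices.

Otherwise $\sum_at_a=t$, and some star $a$ has $t_a\ge\max(1,t/K)\ge(t+K)/(2K)$. Set

$$
\delta=\frac{t_a}{18\mu_a}\in\Big[\frac{t+K}{45N},\frac1{18}\Big],\qquad\lambda=\frac{1+\delta}2 .
$$

Then $\lambda/(1-\lambda)\le1+3\delta$ and $\lambda^2/(1-\lambda)\ge1/2$. It follows that $\gamma_b\le(1+3\delta)\mu_b-t_b/2$ for every $b$. Choose $b\ne a$, and let $u_a=1/\mu_a$, $u_b=-1/\mu_b$, with all other entries zero. Then

$$
Q(u)\ge\frac{t_a}{2\mu_a^2}-\frac{3\delta}{\mu_a}-\frac{3\delta}{\mu_b}\ge\frac{t_a}{2\mu_a^2}-\frac{9\delta}{\mu_a}=0 .
$$

So $Q$ has negative index at most $K-1$, and $\tilde\lambda_K\ge\lambda\ge(1+\delta)\lambda_K$. ∎

### A.9 Proof of Corollary 5.1

We follow the triangle inequality argument of [16] and [2], applied to projection matrices. Let $J_S$ be the orthogonal projection onto the vectors that are constant on each cluster of $S$. The projections $J_S$, $\Psi\Psi^\top$ and $\tilde\Psi\tilde\Psi^\top$ all have rank $K$, so

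$$
\mathcal F(\Psi,S)=\|(I-J_S)\Psi\|_F^2=\tfrac12\|J_S-\Psi\Psi^\top\|_F^2,\qquad\vartheta_K=\tfrac12\|\Psi\Psi^\top-\tilde\Psi\tilde\Psi^\top\|_F^2 .
$$

The first identity also holds for $\tilde\Psi$. Hence $|\mathcal F(\Psi,S)^{1/2}-\mathcal F(\tilde\Psi,S)^{1/2}|\le\sqrt{\vartheta_K}$ for every $S$. By the optimality of $S^*$ and $\tilde S^*$,

$$
0\le\mathcal F(\Psi,\tilde S^*)^{1/2}-\mathcal F(\Psi,S^*)^{1/2}\le2\sqrt{\vartheta_K}.
$$

Theorem 4.2 completes the proof. ∎
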